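# Sampling from Non-smooth Posteriors: A Nearly Sharp Spectral Gap for Every Forward Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posteriors $\pi_y(x)\propto e^{-F(x)-G(Kx)}$ on $\mathbb R^d$, where $F$ is an $L^2$ or $L^1$ data term with forward operator $A$ and noise level $\sigma$, and $G\circ K$ is a sparsity penalty of weight $\lambda$, such as total variation. If $A$ has a kernel, the potential is not strongly convex. We prove that, for data generated by the model, the spectral gap of $\pi_y$ nevertheless equals the smallest eigenvalue of the Tikhonov matrix $\sigma^{-2}A^*A+\lambda^2K^*K$, up to a factor that is subpolynomial in the dimension. This factor does not depend on $A$, $\sigma$ or $\lambda$, and no structure is required of $A$. For the $L^2$ data term we derive two algorithmic consequences. For sparse $K$, a Markov chain without discretization bias decorrelates in $d^{o(1)}$ times as many steps as the Tikhonov condition number. A preconditioned subgradient Langevin method reaches any fixed relative Wasserstein accuracy in a number of steps independent of $d$, $A$, $\sigma$ and $\lambda$.

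**Key words.** Non-smooth sampling, Bayesian inverse problems, total variation, Poincaré inequality, stochastic localization, Markov chain Monte Carlo.

**MSC codes.** 65C40, 65C05, 60E15, 62F15, 68U10

## 1. Introduction

We consider posterior distributions on $\mathbb R^d$ of the form

$$\pi_y(x)\propto e^{-U(x)},\qquad U(x)=F(x)+G(Kx),\qquad G(Kx)=\lambda\sum_{i=1}^n\|K_ix\|. \tag{1.1}$$

Here $K$ is a matrix with non-zero row blocks $K_1,\dots,K_n$. Given a linear operator $A:\mathbb R^d\to\mathbb R^{d_y}$, the data term is

$$\text{(a)}\quad F(x)=\frac{1}{2\sigma^2}\|Ax-y\|^2\qquad\text{or}\qquad\text{(b)}\quad F(x)=\frac1\sigma\|Ax-y\|_1 .$$

We compare $\pi_y$ with the Gaussian posterior of Tikhonov regularization, whose precision matrix is

$$H=\sigma^{-2}A^*A+\lambda^2K^*K .$$

Its smallest eigenvalue is denoted by $m_H$.

**Assumption 1.** For some $\rho\ge2$ the following hold.

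1. $\ker A\cap\ker K=\{0\}$.
2. Each $K_i$ has at most $\rho$ rows, and the non-zero eigenvalues of $K_i(K^*K)^+K_i^*$ are at least $1/\rho$.
3. The data are $Y=A(x_0+X)+\sigma N$. Here $x_0\in\ker K$ is arbitrary and $X$ has density proportional to $e^{-G(Kx)}$ on $(\ker K)^\perp$. The noise $N$ is independent of $X$. Its entries are i.i.d., standard Gaussian in case (a) and with density $\frac12e^{-|t|}$ in case (b).

The first condition is necessary for (1.1) to be normalizable. The third says that the data follow the Bayesian model. The second holds if the blocks have at most $\rho$ rows and their non-zero singular values are at least $\|K\|/\sqrt\rho$. Thus isotropic and anisotropic total variation (TV) of images have $\rho=8$. The Bayesian lasso and weighted $\ell^1$ priors in any basis have $\rho=2$.

Langevin methods for (1.1) discretize the diffusion $\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$. Its rate of relaxation is the spectral gap

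$$\operatorname{gap}(\pi_y)=\inf_f\frac{\int\|\nabla f\|^2\,\mathrm d\pi_y}{\operatorname{Var}_{\pi_y}(f)} .$$

For $L^2$ denoising, strong convexity of $F$ bounds the gap from below. For undersampled MRI, sparse-angle tomography, or regression with more unknowns than observations, it gives nothing. Stability in these problems comes from the prior, and the Hessian of an $\ell^1$ penalty vanishes almost everywhere.

We show that the kinks of the penalty supply almost as much curvature as the quadratic $\frac{\lambda^2}{2}\|Kx\|^2$. In case (a), for fixed $\rho$ and with high probability over $Y$,

$$\operatorname{Cov}(\pi_Y)\preceq R\,H^{-1},\qquad \frac{m_H}{R}\le\operatorname{gap}(\pi_Y)\le R\,m_H,\qquad R=e^{O(\sqrt{\log d\,\log\log d})}. \tag{1.2}$$

This holds uniformly in $A$, $\sigma$ and $\lambda$. In case (b), $d$ is replaced by $d+d_y$.

## 2. Related Works

Our starting point is the work of Habring, Holler and Pock [15]. Building on [7], they introduce the methods Prox-sub and Grad-sub, which use only a subgradient of $G$. Their Wasserstein bounds require strong convexity of $F$. Without it, their guarantee in case (a) needs of order $d^2$ iterations from a start at squared distance of order $d$. They also ask whether one chain can replace many parallel ones. Ergodicity was later established for strongly convex potentials [13], and the recent accuracy bounds for Moreau–Yosida smoothing in [22] assume strong convexity as well.

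Proximal samplers [4, 11, 17] converge under a Poincaré inequality, but take its constant as an input. For (1.1), dimension-independent rates were obtained in [12] for a local blur and smoothed TV, under a diagonal dominance condition.

The closest result for general $A$ is due to Barthe and Klartag [2]. They bound the Poincaré constant of $e^{-\|x\|_1-F(x)}$ by $C\log d$ for every *even* convex $F$. This covers $K=I$ and $y=0$. The symmetry is essential: for other bounded data the constant can be of order $d$ (Remark 4.8).

The Kannan–Lovász–Simonovits (KLS) theorem [1, 3] reduces the gap of a log-concave measure to its largest variance, but does not bound that variance. The law of total variance controls a posterior variance on average in each *fixed* direction. The worst direction depends on the data, and passing to the trace loses a factor $d$.

We control the worst direction by Eldan's stochastic localization [9], in its filtering form [8]. Powers of the covariance as a potential, and the shape of $R$, are familiar from Chen's work [5]. We also rely on Letwin's third-moment bound [18]. These tools lose a factor each time the signal-to-noise ratio doubles. Our main new estimate, Proposition 4.2, shows that for priors such as (1.1) the losses are summable.

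Our contributions are as follows.

- We prove (1.2) for every forward operator (Theorem 4.7). We know of no earlier subpolynomial bound for general $A$ and non-zero data, even for the lasso.
- We prove the corresponding covariance bound for *every* log-concave prior, provided the signal-to-noise ratio is subpolynomial (Corollary 4.4).
- We deduce guarantees for a single chain (Theorem 5.3), and a dimension-free guarantee for Grad-sub without strong convexity of $F$ (Theorem 5.5).

| Method | First sample, TV distance $\epsilon$ | Relaxation time | $W_2^2\le\epsilon d$ |
|---|---|---|---|
| Prox-sub, Grad-sub [15] | $d^2\epsilon^{-4}$ | – | – |
| Proximal sampler [11] | $d^2\epsilon^{-2}$ | – | – |
| Algorithm 5.1 with $m=0$, generic bounds [4] | $d\,\epsilon^{-2}$ | $d$ | – |
| Algorithm 5.1, Theorem 5.3 | $d^{1/3+o(1)}\log\epsilon^{-1}$ | $d^{o(1)}$ | – |
| Preconditioned Grad-sub, Theorem 5.5 | – | – | $\epsilon^{-3}\log\epsilon^{-1}$ |

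*Table 1. Orders of iteration counts in case (a), for non-injective $A$, sparse $K$, and $H$ with spectrum bounded above and below. The start is at squared distance of order $d$. Logarithms are omitted in the second row.*

The results concern data that are typical for the model. Remark 4.8 shows that some restriction on the data is necessary, but we do not claim the bounds for a prescribed natural image. The paper is theoretical, and the absolute constants are not optimized.

**Outline of the paper.** Section 3 lists the results we quote. Section 4 proves the gap estimate, Section 5 applies it to sampling, and Section 6 concludes. Auxiliary lemmas are proved in Appendix A.

## 3. Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, $\|\cdot\|_{\mathrm{HS}}$ the Hilbert–Schmidt norm, $M^+$ the pseudoinverse, and $\preceq$ the order of symmetric matrices. The letter $C$ stands for absolute constants that may change from line to line. We put $\|x\|_H^2=\langle x,Hx\rangle$ and write $W_H$ for the Wasserstein 2-distance in this norm. A random vector is isotropic if it is centered with identity covariance.

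**Lemma 3.1.** Let $X$ have a log-concave density $e^{-V}$ on $\mathbb R^D$ with covariance $\Sigma$. Put $\bar X=X-\mathbb EX$ and $\tilde X=\Sigma^{-1/2}\bar X$.

1. (KLS theorem [1, 3].) Every locally Lipschitz $f$ satisfies $\operatorname{Var}f(X)\le C\,\mathbb E\|\Sigma^{1/2}\nabla f(X)\|^2$.
2. ([18, proof of Theorem 1.1].) For every unit vector $\theta$, $\|\mathbb E[\langle\theta,\tilde X\rangle\tilde X\tilde X^*]\|_{\mathrm{HS}}^2\le8$.
3. (Prékopa and Brascamp–Lieb.) If $V(x)-\frac12\|Mx\|^2$ is convex, then $M\Sigma M^*\preceq I$.
4. ([19, Theorem 5.14].) If $X$ is isotropic, then $V(z)\le\inf V+CD$ for $\|z\|\le1/9$.
5. (Cramér–Rao, Bochner, and [6, Lemma 3].) Let $V$ be smooth with bounded Hessian. Then $\Sigma^{-1}\preceq\mathbb E\nabla^2V=\mathbb E[\nabla V\nabla V^*]$. For $f\in C_c^2$, the function $\mathcal Lf=\operatorname{tr}(\Sigma\nabla^2f)-\langle\Sigma\nabla V,\nabla f\rangle$ satisfies
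$$\mathbb E(\mathcal Lf)^2\ge\mathbb E\langle\Sigma\nabla f,\nabla^2V\,\Sigma\nabla f\rangle .$$
The functions $\mathcal Lf$ are dense in the mean-zero subspace of $L^2(e^{-V})$.

We also use the logarithmic Sobolev and Talagrand inequalities for an $\alpha$-strongly log-concave measure $\pi$:

$$\frac\alpha2W_2^2(\mu,\pi)\le\mathrm{KL}(\mu|\pi)\le\frac1{2\alpha}\int\Big\|\nabla\log\frac{\mathrm d\mu}{\mathrm d\pi}\Big\|^2\mathrm d\mu . \tag{3.1}$$

## 4. The Spectral Gap of the Posterior

### 4.1. Posterior Covariance in a General Setting

Let $\nu$ be a log-concave density on $\mathbb R^D$. We will reveal the data continuously and follow the posterior covariance. Each intermediate posterior is a *tilt of level $t$*, by which we mean a density

$$\mu(x)\propto\nu(x)\exp\Big(\langle h,x\rangle-\tfrac12\langle x,Qx\rangle\Big),\qquad 0\preceq Q\preceq tI,\quad h\in\operatorname{ran}Q. \tag{4.1}$$

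The following condition isolates the structure of (1.1) that we need.

**Assumption 2.** We have $\nu\propto e^{-g}$ with $g(x)=\sum_iG_i(O_ix)$, a finite sum. Each $O_i\in\mathbb R^{r_i\times D}$ has orthonormal rows, each $G_i$ is convex and $\ell_i$-Lipschitz, and

$$\sum_ir_i\ell_i\,O_i^*O_i\preceq\Theta I .$$

Mollifying the $G_i$ preserves this assumption and makes $g$ smooth with bounded Hessian. The mollified potentials converge uniformly, and their gradients converge boundedly almost everywhere. Estimates on moments of $x$ and $\nabla g(x)$ may therefore be proved for smooth $g$.

The first lemma says that the average curvature of the prior grows only like $\sqrt t$. The observations, in contrast, contribute curvature $t$. The proof is in Appendix A.

**Lemma 4.1.** Let Assumption 2 hold with mollified $G_i$, and let $X\sim\mu$ for a tilt of level $t\ge0$. If the vector $w$ is constant or a linear function of $\bar X$, then

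$$\mathbb E\langle w,\nabla^2g(X)w\rangle\le\beta\,\mathbb E\|w\|^2,\qquad\beta=C\Theta(\Theta+\sqrt t).$$

The fluctuations of the posterior covariance are driven by third moments, which we estimate next.

**Proposition 4.2.** Let $X\sim\mu$ for a tilt of level $t>0$, with covariance $\Sigma$. Let $v_1,\dots,v_k$ be orthonormal vectors with $Qv_j=tv_j$, and set

$$T_j=\mathbb E\big[\langle v_j,\bar X\rangle\tilde X\tilde X^*\big],\qquad\gamma=\Big\|\sum_jT_j^2\Big\| .$$

Then

$$\gamma\le8\min\{\|\Sigma\|,1/t\}. \tag{4.2}$$

If Assumption 2 holds and $t\ge\Theta^2$, then also

$$\gamma\le C\Theta\,t^{-3/2}. \tag{4.3}$$

*Proof.* Fix a unit vector $\theta$. Put $M_\theta=\mathbb E[\langle\theta,\tilde X\rangle\tilde X\tilde X^*]$ and $\Pi=\sum_jv_jv_j^*$. Since $T_j\theta=M_\theta\Sigma^{1/2}v_j$, Lemma 3.1(2) gives

$$\sum_j\|T_j\theta\|^2=\|M_\theta\Sigma^{1/2}\Pi\|_{\mathrm{HS}}^2\le8\|\Pi\Sigma\Pi\| .$$

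As $Q\succeq t\Pi$, Lemma 3.1(3) gives $\|\Pi\Sigma\Pi\|\le1/t$. This proves (4.2).

For (4.3) we may take $g$ smooth. Write $\mu=e^{-V}$. For $v\in\operatorname{ran}\Pi$ let $\xi_v=\partial_vg(X)-\mathbb E\partial_vg(X)$. Because $\mathbb E\partial_vV=0$,

$$\partial_vV(X)=\xi_v+t\langle v,\bar X\rangle . \tag{4.4}$$

For a unit vector $v\in\operatorname{ran}\Pi$, integration by parts and Lemma 4.1 give $\mathbb E[\langle v,\bar X\rangle\partial_vV]=1$ and $\mathbb E(\partial_vV)^2\le t+\beta$. Hence

$$\mathbb E\xi_v^2\le(t+\beta)-2t+t^2\langle v,\Sigma v\rangle\le\beta . \tag{4.5}$$

A further integration by parts gives $\mathbb E[\tilde X\tilde X^*\partial_vV]=0$, since the derivative of $\tilde X\tilde X^*$ is linear in $\tilde X$. By (4.4),

$$tT_j=-\mathbb E[\xi_{v_j}\tilde X\tilde X^*].$$

Take vectors $b_j\in\mathbb R^D$ with $\sum_j\|b_j\|^2=1$, and put $\phi=\sum_j\langle b_j,\tilde X\rangle\xi_{v_j}$. Then

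$$t\sum_j\langle b_j,T_j\theta\rangle=-\mathbb E[\langle\theta,\tilde X\rangle\phi]\le\sqrt{\operatorname{Var}\phi}. \tag{4.6}$$

Applying the Poincaré inequality to $\phi$ would produce the square of $\nabla^2g$, which blows up at the kinks. We use duality instead. Let

$$w=\sum_j\langle b_j,\tilde X\rangle v_j,\qquad\zeta=\sum_j\xi_{v_j}b_j .$$

Then $\nabla\phi=\nabla^2g\,w+\Sigma^{-1/2}\zeta$ and $\mathbb E\|w\|^2=1$. Applying (4.5) to each coordinate of $\zeta$ gives $\mathbb E\|\zeta\|^2\le\beta$. For $f\in C_c^2$ with $\mathbb E(\mathcal Lf)^2\le1$,

$$-\mathbb E[\phi\,\mathcal Lf]=\mathbb E\langle w,\nabla^2g\,\Sigma\nabla f\rangle+\mathbb E\langle\zeta,\Sigma^{1/2}\nabla f\rangle .$$

Since $0\preceq\nabla^2g\preceq\nabla^2V$, the Cauchy–Schwarz inequality, Lemma 4.1 and Lemma 3.1(5) bound the first term by $\sqrt\beta$. For the second term, Lemma 3.1(1) gives

$$\mathbb E\|\Sigma^{1/2}\nabla f\|^2=-\mathbb E[f\mathcal Lf]\le\sqrt{\operatorname{Var}f}\le C\big(\mathbb E\|\Sigma^{1/2}\nabla f\|^2\big)^{1/2},$$

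so that term is at most $C\sqrt\beta$. The density statement in Lemma 3.1(5) now yields $\operatorname{Var}\phi\le C\beta$. Taking suprema over $(b_j)$ and $\theta$ in (4.6) gives $\gamma\le C\beta/t^2$, which implies (4.3). ∎

Unlike (4.2), the bound (4.3) is integrable at infinity. This allows arbitrarily small noise, and even exact observations, in the next theorem.

**Theorem 4.3.** Let $X\sim\nu$, where $\nu$ is log-concave on $\mathbb R^D$ with $\operatorname{Cov}(\nu)\preceq I$. Let $Y=AX+\sigma N$ with $\sigma\ge0$ and $N$ an independent standard Gaussian vector. Suppose, for some $\Theta\ge2$, that either $\|A\|\le\Theta\sigma$ or Assumption 2 holds. For $\delta\in(0,1)$ put $L=\log(4\Theta D/\delta)$. Then, with probability at least $1-\delta$,

$$\|\operatorname{Cov}(X\mid Y)\|\le\exp\Big(C\sqrt{L\log(\Theta L)}\Big).$$

*Proof.* **Step 1: revealing the data.** Let $v_j$ be the right singular vectors of $A$ with non-zero singular values $a_j$, and put $t_j=a_j^2/\sigma^2\in(0,\infty]$. With Brownian motions $B^j$, independent of each other and of $X$, define

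$$h_t=\sum_j\Big((t\wedge t_j)\langle v_j,X\rangle+B^j_{t\wedge t_j}\Big)v_j,\qquad Q_t=\sum_j(t\wedge t_j)\,v_jv_j^* .$$

By Bayes' formula, the law $\mu_t$ of $X$ given $(h_s)_{s\le t}$ is the tilt (4.1) with parameters $Q_t,h_t$. It has level $t$. Let $\Sigma_t$ be its covariance.

If $\sigma>0$, the final values $\langle v_j,h_{t_j}\rangle/t_j$ equal $\langle v_j,X\rangle$ plus independent Gaussian errors of variance $1/t_j$. This is the observation $Y$ in the singular basis, without its pure noise components. If $\sigma=0$, the whole path carries exactly the information in $AX$ and the Brownian motions. In both cases, martingale convergence shows that $\Sigma_t$ tends almost surely to a matrix distributed as $\operatorname{Cov}(X\mid Y)$.

**Step 2: a supermartingale.** Call $j$ active at time $t$ if $t_j>t$. Active directions satisfy $Q_tv_j=tv_j$. Let $\Pi_t$, $T_{j,t}$ and $\gamma_t$ be the objects of Proposition 4.2 and its proof for $\mu_t$ and these directions. The filtering equation [8, 9] is

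$$\mathrm d\mu_t(x)=\mu_t(x)\sum_{j\text{ active}}\Big\langle v_j,x-\int z\,\mathrm d\mu_t(z)\Big\rangle\,\mathrm d\hat B^j_t,$$

where the $\hat B^j$ are independent Brownian motions. Consequently,

$$\mathrm d\Sigma_t=\sum_{j\text{ active}}\Sigma_t^{1/2}T_{j,t}\Sigma_t^{1/2}\,\mathrm d\hat B_t^j-\Sigma_t\Pi_t\Sigma_t\,\mathrm dt .$$

For an integer $q\ge2$, Itô's formula bounds the drift of $\operatorname{tr}\Sigma_t^q$ by

$$\frac q2\sum_j\sum_{k=1}^{q-1}\operatorname{tr}\big(\Sigma_t^kT_{j,t}\Sigma_t^{q-k}T_{j,t}\big)\le\frac{q^2}2\sum_j\operatorname{tr}\big(\Sigma_t^qT_{j,t}^2\big)\le\frac{q^2}2\gamma_t\operatorname{tr}\Sigma_t^q .$$

The first inequality follows from $a^kb^{q-k}\le\frac kqa^q+\frac{q-k}qb^q$ in an eigenbasis of $\Sigma_t$. Thus $\exp(-\frac{q^2}2\int_0^t\gamma_s\,\mathrm ds)\operatorname{tr}\Sigma_t^q$ is a non-negative local supermartingale with initial value at most $D$. By the maximal inequality, with probability at least $1-\delta/2$,

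$$\log\|\Sigma_t\|\le\frac Lq+\frac q2\int_0^t\gamma_s\,\mathrm ds\qquad\text{for all }t\ge0. \tag{4.7}$$

We work on the event, of probability at least $1-\delta$, that (4.7) holds for both

$$q_1=\lceil L\rceil\qquad\text{and}\qquad q_2=1+\Big\lceil\sqrt{L/\log(\Theta L)}\Big\rceil .$$

**Step 3: the integral of $\gamma$.** Let $t_*=1/(4e^2q_1)$. Suppose that $t<t_*$ and $\|\Sigma_s\|\le e^2$ on $[0,t]$. Then (4.2) gives $\int_0^t\gamma_s\,\mathrm ds<2/q_1$, and (4.7) with $q_1$ gives $\|\Sigma_t\|<e^2$. By continuity, $\|\Sigma_t\|\le e^2$ on all of $[0,t_*]$, so $\int_0^{t_*}\gamma_t\,\mathrm dt\le1$.

On $[t_*,\Theta^2]$ we use $\gamma_t\le8/t$. For $t>\Theta^2$, either no direction is active or (4.3) applies. Therefore

$$\int_0^\infty\gamma_t\,\mathrm dt\le1+8\log(\Theta^2/t_*)+C\le C\log(\Theta L).$$

Since $\log(\Theta L)\le2L$, the number $q_2$ is comparable to $\sqrt{L/\log(\Theta L)}$. Inserting the last display into (4.7) with $q_2$ and letting $t\to\infty$ proves the claim. ∎

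**Corollary 4.4.** Let $X$ be any log-concave vector in $\mathbb R^D$ with invertible covariance $\Sigma_0$. Let $Y=AX+\sigma N$ as above, with $\sigma>0$ and $\|A\Sigma_0^{1/2}\|\le\Theta\sigma$. Then, with probability at least $1-\delta$,

$$\operatorname{Cov}(X\mid Y)\preceq\exp\Big(C\sqrt{L\log(\Theta L)}\Big)\,\big(\sigma^{-2}A^*A+\Sigma_0^{-1}\big)^{-1}.$$

*Proof.* Put $\Sigma=\operatorname{Cov}(X\mid Y)$. Theorem 4.3, applied to $\Sigma_0^{-1/2}X$, bounds $\|\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}\|$. Lemma 3.1(3) gives $\sigma^{-2}\|\Sigma^{1/2}A^*A\Sigma^{1/2}\|\le1$. Add the two estimates. ∎

### 4.2. Total Variation and Other Sparsity Priors

We return to (1.1) under Assumption 1. On the Euclidean space $\mathcal V=\operatorname{ran}K$, with elements $p=(p_1,\dots,p_n)$, define

$$g_0(p)=\sum_i\|p_i\|,\qquad\nu_m(p)\propto\exp\Big(-g_0(p)-\frac m2\|p\|^2\Big),\quad m\ge0 .$$

The vector $P=\lambda KX$ has law $\nu_0$. The next lemma verifies the hypotheses of Theorem 4.3. The one after it deals with the flat prior on $\ker K$. Both are proved in Appendix A.

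**Lemma 4.5.** Each $\nu_m$ is centered with $\operatorname{Cov}(\nu_m)\preceq(\rho+2)I$. Moreover, $\nu_0$ satisfies Assumption 2 with $\Theta=\rho^2$.

**Lemma 4.6.** Let $\Pi$ be the orthogonal projection onto $(A\ker K)^\perp$, so that

$$\Pi Y=\Pi(\lambda^{-1}AK^+P+\sigma N).$$

If $x\sim\pi_y$, then $(\lambda Kx,(y-Ax)/\sigma)$ has the conditional law of $(P,N)$ given $\Pi Y=\Pi y$. In particular, after averaging over $y=Y$, this pair has the law of $(P,N)$.

**Theorem 4.7.** Let Assumption 1 hold and let $\delta\in(0,1)$. Put $D=d$ in case (a) and $D=d+d_y$ in case (b). For a sufficiently large absolute constant $C$, define

$$L=\log(4\rho D/\delta),\qquad R=\exp\Big(C\sqrt{L\log(\rho L)}\Big).$$

With probability at least $1-\delta$ over $Y$, we have $\operatorname{Cov}(\pi_Y)\preceq RH^{-1}$ and

$$\operatorname{Var}_{\pi_Y}(f)\le R\int\langle\nabla f,H^{-1}\nabla f\rangle\,\mathrm d\pi_Y\qquad\text{for all locally Lipschitz }f. \tag{4.8}$$

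On this event $\operatorname{gap}(\pi_Y)\ge m_H/R$. Conversely, $\mathbb E\operatorname{gap}(\pi_Y)\le C\rho^4m_H$.

*Proof.* Write $\Sigma=\operatorname{Cov}(\pi_Y)$. Then

$$\|\Sigma^{1/2}H\Sigma^{1/2}\|\le\lambda^2\|K\Sigma K^*\|+\sigma^{-2}\|A\Sigma A^*\|. \tag{4.9}$$

By Lemma 4.6, the two terms on the right are the norms of $\operatorname{Cov}(P\mid\Pi Y)$ and $\operatorname{Cov}(N\mid\Pi Y)$.

In case (a), $\Pi Y$ is a linear observation of $P/\sqrt{\rho+2}$ with isotropic Gaussian noise on $\operatorname{ran}\Pi$. By Lemma 4.5, this rescaled vector satisfies the hypotheses of Theorem 4.3 with $\Theta=\rho^2\sqrt{\rho+2}\le\rho^3$. This bounds the first term. The second is at most $1$ by Lemma 3.1(3).

In case (b), $\Pi Y$ is an *exact* linear observation of $(P,N)/\sqrt{\rho+2}$. The pair $(P,N)$ has potential $g_0(p)+\|\eta\|_1$, and the entries of $N$ have variance $2$. Theorem 4.3 therefore applies with zero noise and the same $\Theta$, and it bounds both terms.

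Powers of $\rho$ can be absorbed into $R$, because $\log\rho\le\sqrt{L\log(\rho L)}$. Hence (4.9) proves the covariance bound. Lemma 3.1(1) gives (4.8) after enlarging $C$.

For the converse, Lemma 4.1 with $t=0$ and Lemma 3.1(5) give $\mathbb E(\partial_zg_0(P))^2\le C\rho^4\|z\|^2$ for $z\in\mathcal V$. The score of $N$ has identity covariance in both cases. By Lemma 4.6, for every $v\in\mathbb R^d$,

$$\mathbb E\int(\partial_vU)^2\,\mathrm d\pi_Y\le2\sigma^{-2}\|Av\|^2+C\rho^4\lambda^2\|Kv\|^2\le C\rho^4\|v\|_H^2 . \tag{4.10}$$

Let $v$ be a unit eigenvector of $H$ for $m_H$. Integration by parts gives $\operatorname{Cov}_{\pi_y}(\langle v,\cdot\rangle,\partial_vU)=1$. Therefore

$$\operatorname{gap}(\pi_y)\le\frac1{\operatorname{Var}_{\pi_y}\langle v,\cdot\rangle}\le\int(\partial_vU)^2\,\mathrm d\pi_y ,$$

and (4.10) completes the proof. ∎

**Remark 4.8.** In the two examples below, $d$ is even, $K=I$ with scalar blocks, $\lambda=1$, and the data term is (a). Thus $H\succeq I$.

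- *The theorem fails for arbitrary bounded data.* Let $A$ be the orthogonal projection onto $\mathbf 1^\perp$ and let $y=(1,-1,\dots,1,-1)$. As $\sigma\to0$, the posterior tends to the law of $y+s\mathbf 1$, where $s$ has density proportional to $e^{-d\max\{1,|s|\}}$. Its variance in the direction $\mathbf 1/\sqrt d$ is at least $d/3$.
- *The factor $R$ must grow with $d$.* Let $\sigma=1$ and $(Ax)_j=x_{2j-1}+x_{2j}$. Given such a sum $s$, the corresponding difference $z$ has density proportional to $e^{-\max\{|s|,|z|\}}$, and hence variance at least $s^2/3$. The posterior mean of $s$ is within $1$ of $y_j$. Since $\max_j|Y_j|\ge\frac12\log d$ with probability tending to one, $R$ is at least of order $\log^2d$.
- *The full KLS theorem is not essential.* Klartag's bound [16] gives Lemma 3.1(1) with $C\log(2D)$ in place of $C$. Under Assumption 2 one then splits the integral in Step 3 at $\Theta^2\log^2(2D)$ and obtains the same form of $R$.

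## 5. Sampling without Strong Convexity

In this section Assumption 1 holds with data term (a). We start from the Tikhonov solution $x^0=\sigma^{-2}H^{-1}A^*Y$. For $m\in[0,1]$ we use the regularized quantities

$$F_m(x)=F(x)+\frac{m\lambda^2}2\|Kx\|^2,\qquad Q_m=\nabla^2F_m,\qquad\pi_y^m\propto e^{-F_m-G\circ K}.$$

They satisfy $mH\preceq Q_m\preceq H$. The following lemma, proved in Appendix A, bounds the effect of the regularization uniformly in $A$.

**Lemma 5.1.** For $0<m\le1$,

$$\mathbb E\log\big(1+\chi^2(\pi_Y^m|\pi_Y)\big)\le C\rho^2m^2d,$$

$$\mathbb EW_H^2(\pi_Y^m,\pi_Y)\le C\rho^2md,\qquad\mathbb EW_H^2(\delta_{x^0},\pi_Y^m)\le C\rho^2d .$$

### 5.1. A Single Chain without Discretization Bias

Suppose that each block of $K$ involves at most $\Delta$ coordinates and each coordinate enters at most $\Delta$ blocks. For TV of images one can take $\Delta=4$. The operator $A$ may be dense. Set

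$$\tau=\frac1{4\Delta^5\|H\|},\qquad\kappa=\frac1{\tau m_H}=4\Delta^5\operatorname{cond}(H).$$

The method below alternates a noisy gradient step for $F$ with coordinate updates for the denoising posterior

$$p_z(x)\propto\exp\Big(-\frac{\|x-z\|^2}{2\tau}-G(Kx)\Big).$$

This auxiliary-variable construction is known [14, 20], and it is a preconditioned form of the proximal sampler [17]. What Theorem 4.7 adds is its rate.

> **Algorithm 5.1** Gradient–Gibbs sampler
>
> **Input:** $X_0=x^0$, regularization $m$, integers $k_0$ and $J$.
>
> **For** $k=0,1,2,\dots$:
> 1. Put $m_k=m$ if $k<k_0$, and $m_k=0$ otherwise.
> 2. With an independent standard Gaussian vector $B_{k+1}$, set
> $$Z_{k+1}=X_k-\tau\nabla F_{m_k}(X_k)+\sqrt\tau\,(I-\tau Q_{m_k})^{1/2}B_{k+1}.$$
> 3. Obtain $X_{k+1}$ from $X_k$ by $J$ Gibbs updates for $p_{Z_{k+1}}$, each at a uniformly chosen coordinate.

**Lemma 5.2.** From any starting point and for any $z$, the law after $J$ updates is within total variation distance $de^{-J/(2d)}$ of $p_z$. Each update can be drawn exactly using a bounded expected number of one-dimensional Gaussian proposals.

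The proof is in Appendix A.

**Theorem 5.3.** Let $\epsilon,\delta\in(0,1/3)$, let $R$ be as in Theorem 4.7, and let $k_1\ge1$. Choose

$$m=d^{-1/3},\qquad k_0=\big\lceil C\kappa R\rho^2d^{1/3}\delta^{-1}\log(\kappa/\epsilon)\big\rceil,\qquad J\ge2d\log\frac{3d(2k_0+k_1)}\epsilon .$$

With probability at least $1-3\delta$ over $Y$, the path $(X_{2k_0+k})_{0\le k<k_1}$ is within total variation distance $\epsilon$ of a stationary reversible Markov chain $(X_k')_{0\le k<k_1}$ with invariant law $\pi_Y$. For every $f\in L^2(\pi_Y)$, this chain satisfies

$$\big|\operatorname{Cov}(f(X_0'),f(X_k'))\big|\le\Big(1+\frac1{\kappa R}\Big)^{-k}\operatorname{Var}_{\pi_Y}(f),$$

$$\operatorname{Var}\Big(\frac1{k_1}\sum_{k<k_1}f(X_k')\Big)\le\frac{1+2\kappa R}{k_1}\operatorname{Var}_{\pi_Y}(f).$$

*Proof.* By Lemma 5.2, replacing step 3 by an exact draw from $p_{Z_{k+1}}$ changes the law of the path by at most $\epsilon/3$. We analyze this ideal chain.

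Put $M=\tau^{-1}I-Q_{m_k}$, so that $0\prec M\preceq\kappa H$. Let $x\sim\pi_y^{m_k}$ and $z'=M^{1/2}x+B$ with $B$ standard Gaussian. Completing the square shows that the law of $x$ given $z'$ is $p_z$, where

$$z=\tau\big(\sigma^{-2}A^*y+M^{1/2}z'\big).$$

For $x=X_k$ this is the vector of step 2. Hence the ideal chain is the proximal sampler with step size one in the variables $M^{1/2}x$, and it is reversible.

By [4, Theorems 1, 2 and 4], one step $\mu\mapsto\mu^+$ of that sampler, for a log-concave target $\pi$, has the following properties.

- $\mathrm{KL}(\mu^+|\pi)\le W_2^2(\mu,\pi)$.
- $W_2(\mu^+,\pi)\le(1+\alpha)^{-1}W_2(\mu,\pi)$ if $\pi$ is $\alpha$-strongly log-concave.
- $\chi^2(\mu^+|\pi)\le(1+\alpha)^{-2}\chi^2(\mu|\pi)$ if $\operatorname{gap}(\pi)\ge\alpha$.

By Theorem 4.7, Lemma 5.1 and Markov's inequality, with probability at least $1-3\delta$ we have (4.8) together with

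$$W_H^2(\delta_{x^0},\pi_Y^m)\le C\rho^2d/\delta,\qquad\chi^2(\pi_Y^m|\pi_Y)\le\exp(C\rho^2d^{1/3}/\delta).$$

In the transformed variables, $\pi_Y^m$ is $(m/\kappa)$-strongly log-concave and $\pi_Y$ has gap at least $1/(\kappa R)$. After the first $k_0$ steps, the KL divergence from $\pi_Y^m$ is therefore at most

$$(1+m/\kappa)^{-2(k_0-1)}\,C\kappa\rho^2d/\delta\le\epsilon^2/9 .$$

If the next $k_0$ steps start exactly from $\pi_Y^m$, the resulting $\chi^2$ divergence from $\pi_Y$ is at most

$$\big(1+1/(\kappa R)\big)^{-2k_0}\exp(C\rho^2d^{1/3}/\delta)\le\epsilon^2/9 .$$

Each of these errors contributes at most $\epsilon/3$ in total variation, which proves the first assertion.

By reversibility, the $\chi^2$ contraction says that the transition operator has norm at most $(1+1/(\kappa R))^{-1}$ on mean-zero functions in $L^2(\pi_Y)$. This gives the covariance bound. Summing the geometric series gives the variance bound. ∎

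**Remark 5.4.** Since $\|\tau Q_m\|\le1/4$, truncating the binomial series for the square root after $j$ terms causes a total variation error $O(\sqrt d\,4^{-j})$ per step. For fixed $\rho$ and $\Delta$, one iteration thus costs a logarithmic number of applications of $A$ and $A^*$, plus $O(d)$ further operations up to logarithms.

As an example, consider undersampled MRI with periodic TV. Let $A$ consist of rows of the unitary Fourier transform, including all frequencies in a fixed neighborhood of the origin in $[-\pi,\pi]^2$. Then $H$ is diagonal in the Fourier basis, and $\kappa$ is bounded in $d$ for fixed $\sigma$ and $\lambda$. The first sample costs $d^{4/3+o(1)}$ operations. Each further effectively independent sample costs $d^{1+o(1)}$.

### 5.2. Gradient-subgradient Langevin Sampling

When an average error per coordinate suffices, Grad-sub itself can be used. Applied to $F_m+G\circ K$ in the variables $H^{1/2}x$, with a step size $\tau$ chosen below, it reads

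$$\begin{aligned}X_{k+1/2}&\in X_k-\tau H^{-1}K^*\partial G(KX_k),\\ X_{k+1}&=X_{k+1/2}-\tau H^{-1}\nabla F_m(X_{k+1/2})+\sqrt{2\tau}\,H^{-1/2}B_{k+1}.\end{aligned}$$

**Theorem 5.5.** Let $\epsilon\in(0,1/2)$, $m=\epsilon$, $\tau=\epsilon^2$ and $X_0=x^0$. For $k\ge\epsilon^{-3}\log(1/\epsilon)$, the conditional law $\mu_k$ of $X_{k+1/2}$ given $Y$ satisfies

$$\mathbb EW_H^2(\mu_k,\pi_Y)\le C\rho^2\epsilon\,d .$$

*Proof.* In the new variables, $F_m$ is $m$-strongly convex with $1$-Lipschitz gradient. The penalty is the $\sqrt n$-Lipschitz function $p\mapsto\sum_i\|p_i\|$ composed with $\lambda KH^{-1/2}$, which has norm at most one. Taking traces in Assumption 1(2) shows that $n\le\rho d$. For $\tau\le1$, [15, Theorem 5.2] therefore gives

$$W_H^2(\mu_k,\pi_Y^m)\le(1-m\tau)^kW_H^2(\mu_0,\pi_Y^m)+(2d+n)\frac\tau m .$$

The first half step moves $x^0$ by at most $\tau\sqrt n$ in $\|\cdot\|_H$. Hence $\mathbb EW_H^2(\mu_0,\pi_Y^m)\le C\rho^2d$ by Lemma 5.1. The claim follows from the choice of $k$, the triangle inequality and the second bound of Lemma 5.1. ∎

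This is a relative error bound. Indeed, (4.10) and the Cauchy–Schwarz inequality give $\mathbb E\operatorname{tr}(H\operatorname{Cov}\pi_Y)\ge d/(C\rho^4)$. All dependence on $A$, $\sigma$ and $\lambda$ is confined to linear algebra with the fixed matrix $H$.

## 6. Conclusion and Future Work

For typical data, a sparsity prior conditions a linear inverse problem as well as its Tikhonov counterpart, up to a subpolynomial factor. This holds for every forward operator and noise level, and for both $L^2$ and $L^1$ data terms. It yields fast sampling guarantees for ill-posed problems, where strong convexity is unavailable.

**Future Work.** The optimal factor $R$ lies between the orders $\log^2d$ and $e^{C\sqrt{\log d\log\log d}}$, and we do not know whether it is polylogarithmic. It is also open whether the factor $d^{1/3}$ in the burn-in can be removed. Finally, it would be useful to identify deterministic classes of images for which (4.8) holds with high probability over the noise alone.

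## Appendix A. Proofs

**Proof of Lemma 4.1.** The density of $\mu$ decays exponentially, and the gradient of its potential grows at most linearly. Its marginals therefore have positive $C^1$ densities, and the integrations by parts below have no boundary terms.

Let $Z$ be an isotropic marginal of dimension $k$, with density $e^{-V}$. Let $\xi$ be a constant or a linear function of $Z$. For $\|z'\|\le1/9$, convexity and Lemma 3.1(4) give

$$\langle\nabla V(z),z'-z\rangle\le V(z')-V(z)\le Ck .$$

Thus $\|\nabla V(z)\|\le9\langle\nabla V(z),z\rangle+Ck$. Since $\xi^2$ is homogeneous of degree $0$ or $2$, integration by parts gives $\mathbb E[\xi^2\langle\nabla V(Z),Z\rangle]\le(k+2)\mathbb E\xi^2$. By isotropy, $\|\nabla\xi\|^2\le\mathbb E\xi^2$. Consequently, every bounded $C^1$ vector field $b$ with bounded derivative satisfies

$$\mathbb E[\xi^2\operatorname{div}b]=\mathbb E\langle b,\xi^2\nabla V-2\xi\nabla\xi\rangle\le Ck\,\|b\|_\infty\,\mathbb E\xi^2 . \tag{A.1}$$

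Let $\Sigma=\operatorname{Cov}(\mu)$ and $s=\|\Sigma^{-1}\|^{1/2}$. Fix a block $i$ and a coordinate $\xi$ of $O_iw$. Put $S=O_i\Sigma O_i^*$, so that $\|S^{-1/2}\|\le s$. Append at most one coordinate to $Z'=S^{-1/2}O_i\bar X$ to obtain an isotropic marginal $Z$ in which $\xi$ is constant or linear. Consider the field

$$b(z)=S^{-1/2}\nabla G_i\big(O_i\mathbb EX+S^{1/2}z'\big),$$

where $z'$ denotes the first $r_i$ coordinates of $z$, and extend it by zero in the appended coordinate. Its norm is at most $s\ell_i$, and its divergence is $\operatorname{tr}\nabla^2G_i$. By (A.1),

$$\mathbb E\big[\xi^2\operatorname{tr}\nabla^2G_i(O_iX)\big]\le Cs\,r_i\ell_i\,\mathbb E\xi^2 .$$

Convexity gives $\nabla^2G_i\preceq(\operatorname{tr}\nabla^2G_i)I$. Summing over coordinates and blocks, we obtain

$$\mathbb E\langle w,\nabla^2g\,w\rangle\le Cs\sum_ir_i\ell_i\,\mathbb E\|O_iw\|^2\le C\Theta s\,\mathbb E\|w\|^2 . \tag{A.2}$$

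For constant $w$, (A.2) and the Cramér–Rao inequality give $s^2\le C\Theta s+t$. Hence $s\le C\Theta+\sqrt t$. Substituting this into (A.2) proves the lemma. ∎

**Proof of Lemma 4.5.** The measure $\nu_m$ is even and hence centered. As in [2, 10, 21], we write it as a Gaussian mixture, using

$$\int_0^\infty s^{-1/2}\exp\Big(-\frac{as}2-\frac{b^2}{2s}\Big)\mathrm ds=\sqrt{2\pi/a}\;e^{-b\sqrt a},\qquad a>0,\ b\ge0 .$$

Taking $a=1$ shows that $\nu_m$ is the $p$-marginal of the density proportional to

$$e^{-m\|p\|^2/2}\prod_is_i^{-1/2}\exp\Big(-\frac{s_i}2-\frac{\|p_i\|^2}{2s_i}\Big)$$

on $\mathcal V\times(0,\infty)^n$. Differentiating the identity in $a$ gives $\mathbb E[s_i\mid p]=1+\|p_i\|$.

Given $s$, the vector $p$ is a centered Gaussian on $\mathcal V$. Lemma 3.1(3) gives $\mathbb E[\langle z,p\rangle^2\mid s]\le\sum_is_i\|z_i\|^2$ for every block vector $z$. In particular $\mathbb E\|p_i\|^2\le\rho\,\mathbb Es_i$, and so

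$$\mathbb Es_i\le1+\sqrt{\rho\,\mathbb Es_i}\le1+\tfrac12(\rho+\mathbb Es_i).$$

Since $\mathbb Es_i$ is finite, it is at most $\rho+2$. This proves the covariance bound.

Let $E_i$ be the map $p\mapsto p_i$ on $\mathcal V$. Then $\sum_iE_i^*E_i=I$ and $E_iE_i^*=K_i(K^*K)^+K_i^*$. Choose the rows of $O_i$ to be an orthonormal basis of $\operatorname{ran}E_i^*$. Then $\|p_i\|$ is a convex $1$-Lipschitz function of $O_ip$. By Assumption 1(2), $r_i\le\rho$ and $O_i^*O_i\preceq\rho E_i^*E_i$. Summing over $i$ gives Assumption 2 with $\Theta=\rho^2$. ∎

**Proof of Lemma 4.6.** By Assumption 1(1), the affine map $x\mapsto(\lambda Kx,(y-Ax)/\sigma)$ is injective. Its image is contained in

$$\big\{(p,\eta)\in\mathcal V\times\mathbb R^{d_y}:\ \Pi(\lambda^{-1}AK^+p+\sigma\eta)=\Pi y\big\}.$$

For any $(p,\eta)$ in this set there is $x'\in\ker K$ with $y-\lambda^{-1}AK^+p-\sigma\eta=Ax'$. Then $x=\lambda^{-1}K^+p+x'$ is a preimage, so the map is onto this set. It has constant Jacobian, and it carries $e^{-U}$ to a multiple of the joint density of $(P,N)$ restricted to the set. After normalization, this restriction is the conditional density given $\Pi Y=\Pi y$. ∎

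**Proof of Lemma 5.1.** Put $\Psi(x)=\frac{\lambda^2}2\|Kx\|^2$ and, for $m\ge0$,

$$\Lambda_y(m)=\log\int e^{-m\Psi}\,\mathrm d\pi_y+m\int\Psi\,\mathrm d\pi_y\ \ge0 .$$

Direct computation gives

$$\mathrm{KL}(\pi_y|\pi_y^m)=\Lambda_y(m),\qquad\log\big(1+\chi^2(\pi_y^m|\pi_y)\big)=\Lambda_y(2m)-2\Lambda_y(m).$$

By Jensen's inequality and Lemma 4.6,

$$\mathbb E\Lambda_Y(m)\le\Lambda(m):=\log\mathbb Ee^{-m\|P\|^2/2}+\frac m2\mathbb E\|P\|^2 .$$

We have $\Lambda(0)=\Lambda'(0)=0$. Lemmas 3.1(1) and 4.5 give

$$\Lambda''(m)=\operatorname{Var}_{\nu_m}\big(\|p\|^2/2\big)\le C\operatorname{tr}\big(\operatorname{Cov}(\nu_m)^2\big)\le C\rho^2d .$$

Hence $\mathbb E\Lambda_Y(m)\le C\rho^2m^2d$, which proves the first claim. The second follows from (3.1), because $\pi_y^m$ is $m$-strongly log-concave with respect to $\|\cdot\|_H$.

For the third claim, write $p=\lambda Kx$ and $\eta=(Y-Ax)/\sigma$. Then

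$$H(x^0-x)=\sigma^{-1}A^*\eta-\lambda K^*p .$$

For $x\sim\pi_Y$ and on average over $Y$, Lemmas 4.5 and 4.6 bound the second moment matrix of this vector by $(\rho+2)H$. Thus $\mathbb EW_H^2(\delta_{x^0},\pi_Y)\le(\rho+2)d$, and the triangle inequality finishes the proof. ∎

**Proof of Lemma 5.2.** We use Dobrushin's coupling argument. In each single coordinate, $G\circ K$ is Lipschitz with constant

$$\ell=\lambda\sqrt\Delta\,\|K\|\le\sqrt{\Delta\|H\|},\qquad\text{so that}\qquad\ell\sqrt\tau\le\frac1{2\Delta^2}.$$

Any two conditional laws of one coordinate under $p_z$ are $\tau^{-1}$-strongly log-concave, and the logarithm of their ratio is $2\ell$-Lipschitz. By (3.1) and Pinsker's inequality, their total variation distance is at most $\ell\sqrt\tau$. They coincide if the two configurations agree at all other coordinates sharing a block with the given one. Each coordinate has at most $\Delta^2$ such neighbors.

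Couple two chains by updating the same coordinate with a maximal coupling. If they differ in $j$ coordinates, the expected number of differences after one update is at most

$$j\Big(1-\frac1d\Big)+\frac{j\Delta^2}d\cdot\frac1{2\Delta^2}=j\Big(1-\frac1{2d}\Big).$$

Starting the second chain from $p_z$ gives the bound $de^{-J/(2d)}$.

Finally, a conditional density has the form $\exp(-(s-c)^2/(2\tau)-\varphi(s))$ up to normalization, with $\varphi$ convex and $\ell$-Lipschitz. Choose $u\in\partial\varphi(c)$ and propose $s\sim\mathcal N(c-\tau u,\tau)$. Accept with probability

$$\exp\big(-\varphi(s)+\varphi(c)+u(s-c)\big)\in\big[e^{-2\ell|s-c|},1\big].$$

The accepted value has the required law. By Jensen's inequality, the acceptance rate is at least $\exp(-2\ell(\tau\ell+\sqrt\tau))\ge e^{-3/2}$. ∎
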